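# Near-Optimal Mixed-Integer Control through Ridge-Lifted Control Policy

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how much a lifted control policy loses against the best causal policy in robust and distributionally robust mixed-integer control of linear systems. If the disturbance is lifted coordinate by coordinate, the loss can grow linearly in the horizon $T$, however many breakpoints are used. We prove that lifting along suitable linear combinations of past disturbances makes the loss polylogarithmic. For a system with $n$ states, every causal mixed-integer policy can be replaced by one that is affine in the disturbances and in $\tilde O(nT)$ rounded linear forms of them. The constraint levels and the worst-case total cost grow by a factor $\tilde O(n^3)$, whatever the number of integer inputs. Here $\tilde O$ hides powers of logarithms of the dimension, horizon, accuracy and a condition number. The cost guarantee carries over to Wasserstein ambiguity sets that cover a true distribution of bounded density. A scalar inventory problem shows that a power of $\log T$ is unavoidable.

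**Index Terms**—Distributionally robust control, mixed-integer control, lifted control policy, approximation guarantee.

## I. Introduction

Integer inputs describe lot sizes, numbers of running machines and quantized actuators. Under uncertainty they should react to the observed disturbances. An optimal reaction is a discontinuous function of the history, and a dynamic programming table for it is exponentially large in the state dimension.

The usual remedy is to optimize over a parameterized class of policies. Affine policies [2] and their lifted versions [3] serve for continuous controls. For integer controls, the available classes include sums of indicator functions [4], threshold rules [5], and finite lists of plans or partitions of the support [6], [7]. The liftings of [3], [4], [8] may follow arbitrary directions, although the coordinate axes are the common choice.

For continuous controls, several structured models admit a comparison with the best causal policy [9]–[11]. For integer controls, such comparisons are known for covering and related combinatorial problems [12], [13]. Sum-up rounding [14] and dynamic quantization [15] bound the deviation from a relaxed solution in terms of the actuator step. Such a bound can far exceed the mixed-integer optimum, for instance when a good policy only uses large steps that nearly cancel.

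Ma, Ning, Du and Shi [1] studied coordinate-wise lifted control policies (LCPs) for distributionally robust mixed-integer control (DRMIC). They proved that, as the breakpoints are refined, LCPs attain the performance of *additive* policies, which are sums of functions of single disturbance coordinates. They also obtained a tight rate when integer controls are absent. Both results use the best additive policy as the benchmark. This leaves open whether any lifted policy of moderate size comes close to the true optimum.

This paper answers that question. Its contributions are the following.

- For an arbitrary mixed-integer linear system, we construct $\tilde O(nT)$ lifting directions for which a lifted policy matches any given causal policy within a factor $\tilde O(n^3)$, in constraints and total cost simultaneously (Theorem 1). We know of no earlier guarantee of this kind for general systems with integer controls.
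- We transfer the guarantee to Wasserstein DRMIC (Corollary 1). Given the directions, a mixed-integer linear program of polynomial size attains it (Proposition 2).
- We show that coordinate-wise liftings lose a factor $\Omega(T)$, even with interactions of any fixed order (Theorem 2). With free directions, the worst-case loss in the constraints is $(\log T)^{\Theta(1)}$ for fixed dimension and conditioning (Theorems 1 and 3).

The result has three limits. The constraints are enlarged, so a bound such as $\gamma\in\{0,1\}$ is not preserved. The directions are shown to exist, but no efficient algorithm for finding them is claimed. The distributionally robust bound deteriorates for very small radii.

Our spanning lemma is an ordered version of the dissociated-set argument of additive combinatorics [16]. Replacing a small-memory nonlinear procedure by linear forms also has a precedent in streaming algorithms [17], [18]. Our linearization lemma is modeled on Arveson's distance formula [19] and on the dyadic treatment of triangular truncation [20].

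Section II states the problem and Section III defines the policy class. Section IV proves the performance bound, and Section V gives the optimization problem. Section VI proves the lower bounds, and Section VII concludes.

**Notation:** $[T]=\{1,\dots,T\}$, logarithms have base 2, and $\lfloor r\rceil=\lfloor r+1/2\rfloor$. For a vector, $|\cdot|$ is the largest absolute entry. For a matrix, it is the largest absolute row sum. If the entries of $f$ carry times, $f|_I$ keeps those with time in $I$ and sets the others to zero, and $f_{\ge t}=f|_{[t,T]}$. Constants in $O(\cdot)$ are absolute.

## II. Problem Statement

Let $T\ge2$ and consider
$$x_{t+1}=A_tx_t+B_tu_t+C_t\gamma_t+D_t\xi_t+d_t,\qquad t\in[T].\tag{1}$$
Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^{n_u}$ and $\gamma_t\in\mathbb Z^{n_\gamma}$, while $x_1$ and $d_t$ are given. The disturbance $\xi=(\xi_1,\dots,\xi_T)$ ranges over $\Xi=[-1,1]^m$, where $m=Tn_\xi$. Any hyperrectangular support reduces to this one. The scalar coordinates of $\xi$ are $\xi^{(s)}$, $s\in[m]$, and coordinate $s$ is revealed at time $t(s)$.

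A policy $\pi$ is *causal* if $(u_t,\gamma_t)$ depends only on $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. Write $z_t^\pi(\xi)=(x_{t+1},u_t,\gamma_t)$. We are given reference points $\bar z_t$ and seminorms $\|\cdot\|_t$ and $c_t$. The policy is *$\rho$-feasible* if
$$\|z_t^\pi(\xi)-\bar z_t\|_t\le\rho\qquad\text{for all }t\in[T],\ \xi\in\Xi .$$
For an ambiguity set $\mathscr B$ of distributions on $\Xi$, its realized cost and its DRMIC cost are
$$F(\pi,\xi)=\sum_{t=1}^Tc_t\big(z_t^\pi(\xi)-\bar z_t\big),\qquad J(\pi)=\sup_{\mathbb P\in\mathscr B}\mathbb E_{\mathbb P}F(\pi,\xi).$$
Let $J^*(\Pi,\rho)$ be the infimum of $J$ over the $\rho$-feasible policies of a class $\Pi$. Let $\Pi_{\rm all}$ be the class of all measurable causal policies.

**Assumption 1.** The number $\kappa\ge2$ satisfies the following for all $t$.

1. $|A_t|\le\kappa$ and $|D_t|\le\kappa$.
2. $|x|\le\kappa\|(x,u,\gamma)\|_t$. Moreover, $\|(x,u,0)\|_t$ and $c_t(x,u,0)$ are at most $\kappa|(x,u)|$.
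3. There are gains $K_t$ with $|K_t|\le\kappa$ and $|(A_t+B_tK_t)\cdots(A_{t'}+B_{t'}K_{t'})|\le\kappa$ for all $t'\le t$.

**Remark 1.** Such a $\kappa$ exists whenever the constraints bound the state, and only $\log\kappa$ enters the approximation factor. For polynomially scaled data, $\kappa$ is polynomial in $T$ if the plant is stable, is a fixed chain of integrators, or is uniformly stabilizable through $u$. Nothing is assumed about $C_t$. Corollary 2 covers plants that need the integer inputs for stabilization.

## III. Ridge-Lifted Control Policy

### A. Lifting along Directions

**Definition 1.** A *direction* is a vector $a_i\in\mathbb R^m$ with a *start time* $\tau_i\in[T]$, such that $a_{i,s}=0$ whenever $t(s)>\tau_i$. Its lifted coordinate is the staircase $\nu_i(\xi)=\lfloor a_i^\top\xi\rceil$.

Thus $\nu_i$ is known at time $\tau_i$. On $\Xi$ it is a constant plus at most $2\|a_i\|_1+1$ indicators of half-spaces, one for each breakpoint. These are features of the type used in [4].

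### B. Continuous and Integer Controls

**Definition 2.** A *ridge-lifted control policy* (RLCP) has finitely many directions and the form
$$\gamma_t=\gamma_t^0+\sum_{i:\tau_i\le t}\gamma_{t}^i\,\nu_i(\xi),\qquad u_t=u_t^0+U_t\xi_{[t]}+\sum_{i:\tau_i\le t}u_{t}^i\,\nu_i(\xi),$$
where $\gamma_t^0,\gamma_t^i\in\mathbb Z^{n_\gamma}$. The class of RLCPs is $\Pi_{\rm ridge}$.

Unlike in [1], the continuous control may jump together with the integer control. Substituting $\nu_i=a_i^\top\xi+e_i$, with $|e_i|\le1/2$, into (1) gives
$$z_t=z_t^0+\sum_s\Phi_{t,s}\,\xi^{(s)}+\sum_i\Psi_{t,i}\,e_i.\tag{2}$$
For a seminorm $p$, define the *envelope*
$$\operatorname{env}_t(p)=p(z_t^0-\bar z_t)+\sum_sp(\Phi_{t,s})+\frac12\sum_ip(\Psi_{t,i}).$$
It bounds $p(z_t-\bar z_t)$ for every $\xi\in\Xi$.

## IV. Performance Analysis

We first extract from an arbitrary policy a family of integer maneuvers, only a few of which are active at any time. We then choose real multiples of them that depend linearly and causally on the disturbance. Rounding these multiples gives the RLCP.

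Fix a $1$-feasible causal policy $\pi$ with $\bar F:=\sup_\xi F(\pi,\xi)<\infty$.

A *sequence* is any $z=(z_t)_{t\in[T]}$ with $z_t=(x_{t+1},u_t,\gamma_t)$. It need not satisfy (1). It is *integral* if every $\gamma_t$ is an integer vector. Put $\|z\|=\max_t\|z_t\|_t$ and $c(z)=\sum_tc_t(z_t)$, and define
$$(\mathcal Lz)_t=x_{t+1}-A_tx_t-B_tu_t-C_t\gamma_t,\qquad\text{with }x_1:=0 .$$
Write $D\xi=(D_t\xi_t)_t$. The difference $z$ of two trajectories driven by $\xi'$ and $\xi''$ satisfies $\mathcal Lz=D(\xi'-\xi'')$. Let $\Xi_\tau$ consist of the $\xi\in\Xi$ that vanish before time $\tau$.

Split $[T]$ into two intervals as evenly as possible, and repeat until singletons remain. The intervals of the resulting binary tree are called *windows*. There are fewer than $2T$ windows, and they occupy $L=\lceil\log T\rceil+1$ depths. Windows of equal depth are disjoint.

### A. Decomposition into Local Integer Moves

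**Lemma 1.** Let $0<\delta\le R$. Suppose each item $y$ of a collection has a start time $\tau(y)\in[T]$ and a label $v(y)\in\mathbb R^d$ with $|v(y)|\le R$. Then one can select $k\le2d\log(4dR/\delta)$ items $y_1,\dots,y_k$ with nonzero labels, such that every item $y$ has a $p\in\{0,\pm1\}^k$ with
$$\Big|v(y)-\sum_ip_iv(y_i)\Big|<\delta,\qquad p_i=0\ \text{ if }\tau(y_i)<\tau(y).$$
For integer labels and $\delta=1$, the representation is exact.

*Proof.* Call a list of $k$ items separated if the $2^k$ subset sums of its labels are pairwise at least $\delta$ apart. For $k\ge1$, comparing volumes gives $2^k\le(2kR/\delta+1)^d\le(3kR/\delta)^d$. Thus $r=k/d$ satisfies $2^r\le3rdR/\delta$. Either $r\le4$ or $r\le2^{r/2}$, and in both cases $r\le2\log(4dR/\delta)$.

For $\tau=T,\dots,1$, append items with start time $\tau$ for as long as the list can be kept separated. At the end of round $\tau$, appending any item $y$ with that start time creates two subset sums less than $\delta$ apart. Exactly one of them contains the new entry. Their difference gives $p$. ∎

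The next lemma divides the cost of $\pi$ among the windows in a way that does not depend on the disturbance.

**Lemma 2.** There are numbers $W_I\ge0$, one per window, with $\sum_IW_I\le3L\bar F$ and the following property. For every window $I$, $\tau\in I$ and $\xi\in\Xi_\tau$, there is an integral sequence $\omega$, supported on $I\cap[\tau,T]$, with
$$(\mathcal L\omega)|_I=(D\xi)|_I,\qquad\|\omega\|\le2,\qquad c(\omega)\le W_I .$$
We call $\omega$ a *response* to $(\tau,\xi)$ on $I$.

*Proof.* We may assume that $\xi$ is supported on $I$. If $\xi',\xi''\in\Xi$ and $\xi'-\xi''=\xi$, then by causality $(z^\pi(\xi')-z^\pi(\xi''))|_I$ meets every requirement except possibly the cost bound. Let $W_I^0$ be the supremum over $(\tau,\xi)$ of the infimum of the costs of these differences.

Fix a depth, and choose a pair $(\tau_I,\xi^I)$ for each window of that depth. Run $\pi$ on $\sum_I\sigma_I\xi^I$, where the $\sigma_I$ are independent fair bits. Let $F_I$ be the cost incurred during $I$. Switching $\sigma_I$ while keeping the other bits gives one of the differences above. Its expected cost is at most
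$$\mathbb E[F_I\mid\sigma_I=1]+\mathbb E[F_I\mid\sigma_I=0]=2\,\mathbb EF_I .$$
Hence the $W_I^0$ of one depth sum to at most $2\bar F$. If $\bar F>0$, take $W_I=W_I^0+\bar F/T$. If $\bar F=0$, all the differences cost zero and $W_I=0$ works. ∎

**Proposition 1 (Local Decomposition).** Let $0<\delta\le1$, and put
$$k=\lceil2n\log(8n\kappa^2/\delta)\rceil,\qquad N_0=3T\lceil\kappa/\delta\rceil .$$
There are an integer $b>k$ with $b=O(k\log^2k)$ and two finite families, called *atoms* and *moves*. There are matrices $Y$ and $X$ with one column per atom, and an integer matrix $M$ with one row per atom and one column per move. They have the following properties.

(a) Each atom and each move has a window and a start time in that window. Each window has at most $b$ atoms and at most $b$ moves.

(b) For an atom with window $I$ and start time $\tau$, the columns of $Y$ and $X$ are supported on $I\cap[\tau,T]$. The columns $y$ of $Y$ are integral sequences, and
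$$\|y\|\le4b,\qquad\sum_yc(y)\le6b^2L\bar F,\qquad|\mathcal LY-X|\le12bL\delta .$$

(c) For a move $i$ with window $I$ and start time $\tau$, the column $M_i$ involves only atoms whose windows lie in $I$ and whose start times are at least $\tau$. Moreover, $|M_i|\le2$ and $|XM_i|\le4\delta$.

(d) For every $\tau$ and $\xi\in\Xi_\tau$, there is a vector $\nu$, supported on moves with start time at least $\tau$, such that
$$|M\nu|\le1,\qquad|XM\nu-D\xi|\le2\delta,\qquad|\nu|\le N_0 .$$

*Proof.* We use Lemma 1 in three steps. Put $k'=\lceil6k\log(12k)\rceil$ and $b=\lceil6k'\log(24k')\rceil$.

*Step 1: Codes.* If $\omega$ is a response on $I$, then $\mathcal L\omega-(D\xi)|_I$ is supported at the single time $t=\max I+1$, where it equals $-A_tx_t$. Use this vector as the label of the response, with label zero if $\max I=T$. Its norm is at most $2\kappa^2$.

Lemma 1 selects at most $k$ responses on $I$. Let $Q_I$ have their inputs $(D\xi)|_I$ as columns, each keeping its start time. The matrix of the root $[T]$ has no columns.

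Below each singleton window $\{t\}$, attach one further child, called a *terminal node*. It has time set $\{t\}$ and $W_I=0$. Apply Lemma 1 to the possible values of $D_t\xi_t$, all with start time $t$. The selected values, placed at time $t$, are the columns of that node's matrix $Q_I$.

Let $\tau\in[T]$ and $\xi\in\Xi_\tau$. A *code* for $(\tau,\xi)$ at a node $I$ is a vector $p$ with entries in $\{0,\pm1\}$ that meets two conditions. First, it vanishes on the columns of $Q_I$ that start before $\tau$. Second, there is an integral witness sequence $\omega$, supported on $I\cap[\tau,T]$ and equal to zero if $I$ is terminal, with
$$|\mathcal L\omega-(D\xi)|_I+Q_Ip|\le2\delta,\qquad\|\omega\|\le2b,\qquad c(\omega)\le bW_I.\tag{3}$$
The code is *sharp* if the first bound holds with $\delta$ in place of $2\delta$.

A sharp code always exists. If $I$ ends before $\tau$, the only code is zero, and it is sharp. At the other terminal nodes, use Lemma 1. At the other windows, take a response to $(\max\{\tau,\min I\},\xi|_I)$ and subtract the signed sum of selected responses given by Lemma 1.

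*Step 2: Atoms.* A *pattern* at a window $I$ is a tuple $P=(p_I,(p_{I'})_{I'})$ of codes at $I$ and at its children $I'$, all for the same $(\tau,\xi)$. It has at most $3k$ entries. Using witnesses for these codes, set
$$y=\omega_I-\sum_{I'}\omega_{I'},\qquad X_I(P)=\sum_{I'}Q_{I'}p_{I'}-Q_Ip_I .$$
Both are supported on $I\cap[\tau,T]$. The children partition $I$, so the terms containing $\xi$ in (3) cancel. We obtain
$$|\mathcal Ly-X_I(P)|\le6\delta,\qquad\|y\|\le4b,\qquad c(y)\le b\Big(W_I+\sum_{I'}W_{I'}\Big).\tag{4}$$

Give each nonzero pattern the label $P$ and the start time $\max\{\tau,\min I\}\in I$. The exact form of Lemma 1 selects at most $k'$ patterns. These are the atoms of $I$, and their $y$ and $X_I(P)$ are the columns of $Y$ and $X$.

The cost bound in (b) follows from (4) and Lemma 2. A column of $\mathcal LY-X$ can be nonzero at time $t$ only if its window contains $t$ or $t-1$. There are at most $2bL$ such columns, which completes (b).

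For each $\tau$ and each pattern at $I$ that arises with that $\tau$, fix one representation as a $\{0,\pm1\}$-combination of atoms of $I$ that start no earlier than $\tau$. Represent the zero pattern by zero.

A *coding* of $(\tau,\xi)$ is a choice of a code at every node. Through the fixed representations, it determines a vector $w$ indexed by all atoms. Since $X_I$ is linear, $Xw=\sum_IX_I(P_I)$. This sum telescopes to the sum of $Q_Ip_I$ over the terminal nodes. Therefore
$$|w|\le1,\qquad|Xw-D\xi|\le2\delta.\tag{5}$$

*Step 3: Moves.* Take two codings of the same $(\tau,\xi)$ that differ at exactly one node. This node is not the root, so it has a parent $I$. Only the patterns at $I$ and at that node can change. The difference of the two vectors $w$ thus involves only the at most $3k'$ atoms of $I$ and its children.

If this difference is nonzero, assign it the window $I$ and the start time $\max\{\tau,\min I\}\in I$. By (5), it has the properties in (c). The exact form of Lemma 1 selects at most $b$ such differences for each window. These are the moves, and they form the columns of $M$. This proves (a) and (c).

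For (d), let $N_1=\lceil\kappa/\delta\rceil$ and $\xi^j=j\xi/N_1$. Choose a sharp coding of each $(\tau,\xi^j)$, taking the zero coding for $j=0$. Since $|D(\xi^{j+1}-\xi^j)|\le\delta$, the $j$th coding is also a coding of $(\tau,\xi^{j+1})$.

The conditions on codes at different nodes are separate. We can therefore pass from the $j$th coding to the next one node at a time, and every intermediate choice is a coding of $(\tau,\xi^{j+1})$. There are at most $3T$ nodes. So the final vector $w$ is a sum of at most $N_0$ differences of the kind just considered. Each is a $\{0,\pm1\}$-combination of moves that start no earlier than $\tau$. Hence $w=M\nu$ with $|\nu|\le N_0$, and (5) gives (d). ∎

### B. Causal Linearization

The vector $\nu$ in Proposition 1(d) depends nonlinearly on $\xi$ and uses future disturbances. The next lemma removes both features, at the price of making $\nu$ real.

**Lemma 3.** Let $H$ and $G$ be matrices with the same rows, each row having a time in $[T]$. The columns $h_s$ of $H$ have times $t(s)$, and the columns $g_i$ of $G$ have times $\tau_i$. Suppose the following hold for some $d\ge1$.

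(i) Each column vanishes before its time.

(ii) For each $t$, the vectors $f_{\ge t}$, where $f$ is a column of $H$ or $G$ with time at most $t$, span a space $E_t$ of dimension at most $d$.

(iii) For each $\tau$ and $\xi\in\Xi_\tau$, some $\nu$ supported on $\{i:\tau_i\ge\tau\}$ has $|H\xi+G\nu|\le1$.

Then there is a matrix $R$, with $R_{is}=0$ whenever $\tau_i<t(s)$, such that $|H+GR|\le2dL^3$.

*Proof.* Let $V_t=\operatorname{span}\{g_i:\tau_i\ge t\}$. By linear programming duality, the least value of $|H+GR|$ is
$$\max_\mu\ \min_{v_s\in V_{t(s)}}\ \sum_s\|h_s+v_s\|_{L^1(\mu)},$$
where $\mu$ ranges over probability vectors on the rows. The inner minimum is concave and nonnegative in $\mu$, so it suffices to bound it for strictly positive $\mu$.

Fix such a $\mu$. Write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the norms of $L^1(\mu)$ and $L^2(\mu)$, and $\mu(I)$ for the mass of the rows with time in $I$. Let $P_t$ be the orthogonal projector onto $V_t^\perp$. Denote the left and right halves of a window $I$ by $I^-$ and $I^+$, with $I^-=I^+=I$ for a singleton.

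*Step 1: An inequality.* Say that $f$ is *reduced at $t$* if
$$f\in V_1+\operatorname{span}\{h_s:t(s)\le t\}\qquad\text{and}\qquad f\perp V_{t+1}.$$
It is then reduced at all later times. Put $\chi=L\sqrt{2d}$. We claim that finitely many vectors $f_j$, reduced at times $t_j$, satisfy
$$\sum_j\|(f_j)_{\ge t_j}\|_1\le\chi\max_{|\lambda|\le1}\Big\|\sum_j\lambda_jf_j\Big\|_2.\tag{6}$$

Each pair of times $t'\le t''$ lies in exactly one set $I^-\times I^+$. Fix $I$, let $t=\max I^-$, and consider the $j$ with $t_j\in I^-$. Each $(f_j)_{\ge t}$ belongs to $E_t+V_{t+1}$. By (i), it is orthogonal to $V_{t+1}$. Hence it lies in $P_{t+1}E_t$, which has dimension at most $d$.

For a standard Gaussian vector $\zeta$ in that space,
$$\frac1{\sqrt2}\sum_j\|(f_j)_{\ge t}\|_2\le\mathbb E\sum_j|\langle\zeta,(f_j)_{\ge t}\rangle|\le\sqrt d\,\|f^I\|_2,$$
where $f^I$ is a signed sum of these $f_j$ of largest norm. By the Cauchy–Schwarz inequality, $I^-\times I^+$ contributes at most $\sqrt{2d\mu(I)}\,\|f^I\|_2$ to the left side of (6).

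Over the windows of one depth, $\sum_I\mu(I)\le1$. Also $\sum_I\|f^I\|_2^2=\mathbb E\|\sum_I\pm f^I\|_2^2$ for independent random signs, and this is at most the square of the maximum in (6). Applying Cauchy–Schwarz again and summing over the depths proves (6).

*Step 2: The linear solution.* Take $\phi_s=P_{t(s)}h_s\in h_s+V_{t(s)}$. This vector is reduced at $t(s)$ and vanishes before $t(s)$.

For a window that is not a singleton, let $\Delta_I=P_{\min I^+}-P_{\min I^-}$. This is the orthogonal projector onto $V_{\min I^-}\cap V_{\min I^+}^\perp$. The interval $[1,t-1]$ is the disjoint union of the halves $I^-$ over these windows with $t\in I^+$. Thus, for $\xi\in\Xi$,
$$\sum_s\xi^{(s)}\phi_s=P_1H\xi+\sum_If_I,\qquad f_I=\Delta_IH(\xi|_{I^+}).\tag{7}$$

By (iii), $\|P_1H\xi\|_2\le1$. Condition (iii) also gives $o_I\in H(\xi|_{I^+})+V_{\min I^+}$ with $|o_I|\le1$. This vector vanishes before $\min I^+$, and $f_I=\Delta_Io_I$. Therefore
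$$\|f_I\|_2^2=\langle f_I,o_I\rangle\le\|(f_I)_{\ge\max I^-}\|_1 .$$

The vector $f_I$ is reduced at $\max I^-$, and the $f_I$ of one depth are mutually orthogonal. If their sum has norm $\sigma$, then (6) gives $\sigma^2\le\chi\sigma$, so $\sigma\le\chi$. Consequently (7) has norm at most $1+(L-1)\chi\le L\chi$ for every $\xi\in\Xi$.

Applying (6) to the $\phi_s$ now yields $\sum_s\|\phi_s\|_1\le L\chi^2=2dL^3$. ∎

### C. Non-asymptotic Performance Bound

**Theorem 1 (Near-Optimality among All Causal Policies).** Let Assumption 1 hold, let $\varepsilon\in(0,1]$, and put $\Lambda=\log(nT\kappa/\varepsilon)$. There are numbers
$$b=O\big(n\Lambda\log^2(n\Lambda)\big),\qquad\Gamma=31\,b^3L^5=\tilde O(n^3)$$
with the following property. For every $1$-feasible causal policy $\pi$ with finite worst-case cost, there is an RLCP such that
$$\max_t\operatorname{env}_t(\|\cdot\|_t)\le\Gamma,\qquad\sum_t\operatorname{env}_t(c_t)\le\Gamma\sup_{\xi\in\Xi}F(\pi,\xi)+\varepsilon.\tag{8}$$
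It has at most $2bT$ directions, each with $(nT\kappa/\varepsilon)^{O(1)}$ breakpoints. In particular, it is $\Gamma$-feasible, and its cost obeys the second bound for every disturbance.

*Proof.* Apply Proposition 1 with $\delta=2^{-c_0\Lambda}$. Then $k=O(c_0n\Lambda)$. A sufficiently large absolute constant $c_0$ ensures
$$70\,\kappa^3nT^2b^2L^5\delta\le\varepsilon,\tag{9}$$
because the ratio of the two sides is at most $O(c_0^4)\,2^{(O(1)-c_0)\Lambda}$ and $\Lambda\ge2$.

*The directions.* Define $H$ and $G$ by
$$H\xi+G\nu=\Big(M\nu,\ \frac{XM\nu-D\xi}{2\delta},\ \frac{\nu}{N_0}\Big).$$
Rows of the first and third blocks take the start time of their atom or move. Rows of the second block keep their own time.

By Proposition 1, the column of a move with window $I$ and start time $\tau_i$ is supported on $I\cap[\tau_i,T]$. Its entries are at most 2 in absolute value. At most $bL$ moves have a window containing a given time, so $|G|\le2bL$. The columns of $H$ with time $t$ are supported on $n$ rows of time $t$.

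Hence Lemma 3 applies with $d=bL+n\le2bL$, its condition (iii) being Proposition 1(d). It gives $R$ with $|H+GR|\le4bL^4$. Take the rows of $R$ as the directions, with the start times of the corresponding moves. The third block gives $|R|\le4bL^4N_0$, which bounds the number of breakpoints.

Set $\nu=\lfloor R\xi\rceil=R\xi+e$ and $\eta=(\xi,2e)$. Then $H\xi+G\nu=Z\eta$, where
$$Z=[\,H+GR,\ G/2\,],\qquad|Z|\le5bL^4 .$$
Let $Z_1$ and $Z_2$ be the first two block rows of $Z$.

*The policy.* The sequence $YM\nu$ satisfies the dynamics up to the residual
$$r=D\xi-\mathcal LYM\nu=E\eta,\qquad E=-2\delta Z_2+(X-\mathcal LY)Z_1 .$$
Proposition 1(b) and (9) give
$$|E|\le70b^2L^5\delta\le\frac{\varepsilon}{\kappa^3nT^2}.\tag{10}$$

To remove the residual, let $Sr$ be the sequence $(\tilde x_{t+1},K_t\tilde x_t,0)_t$, where
$$\tilde x_1=0,\qquad\tilde x_{t+1}=(A_t+B_tK_t)\tilde x_t+r_t .$$
The map $S$ is linear and causal, and $\mathcal LSr=r$. By Assumption 1, $|(Sr)_t|$ is at most $\kappa^2$ times the sum of the absolute entries of $r$. Define
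$$z=z^\pi(0)+YM\nu+Sr=z^\pi(0)+(YZ_1+SE)\eta.\tag{11}$$

Then $\mathcal L(z-z^\pi(0))=D\xi$, so $z$ is a trajectory of (1). Column $i$ of $YM$ is integral and vanishes before $\tau_i$. The maps $\mathcal L$ and $S$ are causal, and $Sr$ has no integer component. The controls in (11) therefore form an RLCP, and the last expression in (11) is its expansion (2).

*The envelopes.* For any seminorm $p$, the columns of $YZ_1$ contribute at most $|Z_1|\sum_yp(y_t)$ to $\operatorname{env}_t(p)$, where $y$ ranges over the columns of $Y$.

At most $bL$ of these columns are nonzero at time $t$. For $p=\|\cdot\|_t$, the contribution is thus at most $5bL^4\cdot bL\cdot4b=20b^3L^5$. For $p=c_t$, summed over $t$, it is at most $5bL^4\cdot6b^2L\bar F=30b^3L^5\bar F$.

The columns of $SE$ contribute at most $\kappa^3nT|E|\le\varepsilon/T$ to either envelope at each time. The term $z^\pi(0)$ contributes at most 1 to each constraint and at most $\bar F$ to the cost. Adding the three contributions proves (8). ∎

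**Remark 2.** The second bound in (8) sums the worst cases of the separate stages. Thus a cost budget can be assigned to each stage in advance, even if $\pi$ chooses the timing of its expensive actions adaptively.

We next specialize to the Wasserstein ambiguity set of [1].

**Corollary 1 (Wasserstein DRMIC).** Let $\mathscr B$ be the ball of radius $\theta>0$ around the empirical distribution $\widehat{\mathbb P}$ of $N$ points of $\Xi$, in the type-1 Wasserstein metric with 1-norm transport cost. Put $\vartheta=\min\{1,\theta/(2m)\}$. Then
$$J^*(\Pi_{\rm ridge},\Gamma)\le\frac\Gamma\vartheta\,J^*(\Pi_{\rm all},1)+\varepsilon .$$
If $N\le2^m$ and $\mathscr B$ contains a distribution with density at most $\beta^m$, then $1/\vartheta\le96\beta$.

*Proof.* The 1-norm diameter of $\Xi$ is $2m$. So moving a fraction $\vartheta$ of the mass of $\widehat{\mathbb P}$ to any point of $\Xi$ gives a member of $\mathscr B$. Since $F\ge0$, we get $\vartheta\sup_\xi F(\pi,\xi)\le J(\pi)$. The first claim follows from Theorem 1.

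A 1-norm ball of radius $r=m/(24\beta)$ has volume $(2r)^m/m!\le(6r/m)^m=(4\beta)^{-m}$. Under the stated distribution, the $N$ such balls around the samples have total probability at most $1/2$. Hence $\theta\ge r/2$. As $\beta\ge1/2$, the second claim follows. ∎

The density condition holds for independent coordinates with densities at most $\beta$. The experiments in [1] choose the radius so that the ball contains the generating distribution. Under this calibration, and with these bounds on $N$ and the density, the extra factor does not depend on the horizon.

**Corollary 2 (Unstable Plants).** In Assumption 1.3, replace $A_t+B_tK_t$ by $A_t+B_tK_t+D_tK'_t$, where $|K'_t|\le\kappa$. Then the construction above, driven by a linearly corrected disturbance, gives a $2\Gamma$-feasible causal policy with cost at most $2\Gamma\bar F+2\varepsilon$.

*Proof.* The construction of $Y$, $M$ and $R$ did not use the gains. Starting from $\tilde x_1=0$, compute recursively in time
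$$\tilde\xi_t=\xi_t-K_t'\tilde x_t,\qquad\nu=\lfloor R\tilde\xi\rceil,\qquad r=D\tilde\xi-\mathcal LYM\nu,$$
$$\tilde x_{t+1}=(A_t+B_tK_t+D_tK_t')\tilde x_t+r_t .$$
This is well defined because $r_t$ depends only on $\tilde\xi_{[t]}$. The sequence $z^\pi(0)+YM\nu+(\tilde x_{t+1},K_t\tilde x_t,0)_t$ satisfies (1).

If $|\tilde\xi_{[t]}|\le2$, then (10) gives $|\tilde x_{t+1}|\le2\kappa T|E|\le2\varepsilon/(\kappa^2T)$, and hence $|\tilde\xi_{t+1}|\le2$. By induction, $|\tilde\xi|\le2$. Each of the final estimates in the proof of Theorem 1 therefore at most doubles. ∎

If every $D_t$ has a bounded right inverse, one can choose $K_t=0$ and $A_t+D_tK_t'=0$. No stability assumption is then needed.

## V. Solution Methodology

The envelopes bounded in Theorem 1 can be optimized directly. Let $\Phi_s$ and $\Psi_i$ be the sequences of coefficients in (2), and let a superscript $\gamma$ denote their integer-control components. Write $\mathbf 1_s$ for the $s$th unit vector.

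**Proposition 2.** Fix the number of directions and their start times. Minimizing the cost envelope over RLCPs, subject to a bound $\rho$ on the constraint envelopes, is equivalent to
$$\begin{aligned}\min\quad&\sum_t\operatorname{env}_t(c_t)\\
\text{s.t.}\quad&\operatorname{env}_t(\|\cdot\|_t)\le\rho\ \text{ for all }t,\\
&z^0\text{ is integral and satisfies (1) with }\xi=0,\\
&\mathcal L\Phi_s=D\mathbf 1_s,\quad\Phi_s\text{ vanishes before }t(s),\\
&\mathcal L\Psi_i=0,\quad\Psi_i\text{ is integral and vanishes before }\tau_i,\\
&\Phi_s^\gamma=\sum_ia_{i,s}\Psi_i^\gamma .\end{aligned}\tag{12}$$
Suppose each seminorm is given as a maximum of absolute values of finitely many linear forms. For fixed directions, (12) is a mixed-integer linear program of polynomial size. For fixed integer variables, it is a linear program that also optimizes the directions.

*Proof.* The trajectory of an RLCP is $z^0+\sum_s\Phi_s'\xi^{(s)}+\sum_i\Psi_i\nu_i$. Here $z^0$ and $\Psi_i$ satisfy the conditions in (12). The sequence $\Phi'_s$ satisfies $\mathcal L\Phi'_s=D\mathbf 1_s$, vanishes before $t(s)$, and has zero integer component. Conversely, any such coefficients define an RLCP.

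The substitution $\Phi_s=\Phi_s'+\sum_ia_{i,s}\Psi_i$ gives (12). Each seminorm term needs one epigraph variable, and only the last constraint is bilinear. ∎

With the directions of Theorem 1 and $\rho=\Gamma$, every optimal solution of (12) satisfies (8). The guarantee thus includes the conservatism of treating the rounding errors as independent. The reformulation in [1] is exact for its policy class, but it writes the total cost as one maximum, which can have exponentially many pieces. Program (12) avoids this expansion.

## VI. Inventory Control Example

We compare policy classes analytically on the single-item problem
$$x_{t+1}=x_t+q_t\gamma_t-\xi_t,\qquad x_1=0,\qquad\|z_t\|_t=c_t(z_t)=|x_{t+1}|,\tag{13}$$
with $\bar z_t=0$ and lot sizes $q_t\in[1,2]$. The variables are deviations of stock, orders and demand from a nominal plan. Assumption 1 holds with $\kappa=2$, and the causal policy $\gamma_t=\lfloor(\xi_t-x_t)/q_t\rceil$ is $1$-feasible.

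A policy has *order $k$* if each control is a sum of functions of at most $k$ disturbance coordinates. The LCPs of [1] and their additive limits have order 1.

Given $\rho$, let $\ell=\lfloor2\rho\rfloor+1$. Cut the horizon into $\lfloor T/\ell\rfloor$ consecutive *blocks* of length $\ell$ and a remainder. A $\rho$-feasible policy satisfies
$$\Big|\sum_{t\in\text{block}}(q_t\gamma_t-\xi_t)\Big|\le2\rho<\ell.\tag{14}$$

**Theorem 2 (Loss of Existing Policy Classes).** Let all $q_t=1$. An RLCP with $T$ directions is $1$-feasible and costs at most $T/2$. In contrast, the following hold.

(i) A $\rho$-feasible policy of order $k\ge1$ has $\rho\ge T/(8k^2)$.

(ii) Even without constraints, a policy of order 1 has worst-case cost at least $T^{3/2}/9$.

(iii) A $\rho$-feasible policy uses at least $2^{\lfloor T/\ell\rfloor}$ different integer plans. If it is an RLCP, it has at least $\lfloor T/\ell\rfloor$ directions.

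*Proof.* Take $\nu_t=\lfloor\xi_1+\dots+\xi_t\rceil$, $\nu_0=0$ and $\gamma_t=\nu_t-\nu_{t-1}$. This is sum-up rounding [14], and it keeps $|x_t|\le1/2$.

For (i), we use the symmetrization argument of Nisan and Szegedy [21]. Restrict to $\xi=\sigma/2$ with $\sigma\in\{0,1\}^T$. Then $x_{T+1}=f(\sigma)$ is a multilinear polynomial of degree at most $k$. Integrality gives $f(\mathbf 1_s)-f(0)\in\frac12+\mathbb Z$ for every $s$. At least $T/2$ of these differences have the same sign.

Let the corresponding bits be independent with mean $p$, and set the others to zero. Then $\varphi(p)=\mathbb Ef(\sigma)$ is a polynomial of degree at most $k$. It satisfies $|\varphi|\le\rho$ on $[0,1]$ and $|\varphi'(0)|\ge T/4$. Markov's inequality for polynomials, $\max_{[0,1]}|\varphi'|\le2k^2\max_{[0,1]}|\varphi|$, proves (i).

For (ii), let $\sigma$ be uniform. Then $x_{t+1}$ is a constant plus $t$ independent random signs, with coefficients of magnitude at least $1/4$. We use symmetry and Khintchine's inequality $\mathbb E|\sum\pm\alpha_s|\ge(\sum\alpha_s^2/2)^{1/2}$ [22]. They give $\mathbb E|x_{t+1}|\ge\sqrt{t/32}$. Summing over $t$ proves (ii).

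For (iii), set the disturbance identically to $1$ or to $-1$ on each block. By (14), the integer plan determines all these signs. If no direction started in some block, the controls in that block could not depend on its sign, again contradicting (14). ∎

In particular, the number of directions in Theorem 1 has the optimal dependence on $T$ up to logarithms. The last theorem shows that $\Gamma$ cannot be made independent of $T$.

**Theorem 3 (A Polylogarithmic Loss Is Necessary).** There is an absolute $c>0$ with the following property. For all large $T$, there are lot sizes $q_t\in[1,2]$ for which every $\rho$-feasible RLCP in (13), with any number of directions, has
$$\rho\ge c\sqrt{\log T/\log\log T}.$$

*Proof.* Put $S=\log T/(20\log\log T)$. For $g\in\mathbb Z^T$, write $\psi_t(g)=\sum_{t'\le t}q_{t'}g_{t'}$. Call a time $t_1\le T/2$ *cheap* if some $g$ has its first nonzero entry at $t_1$ and satisfies $\sum_t|\psi_t(g)|\le S$.

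*Step 1: Lot sizes with few cheap times.* Draw the $q_t$ independently and uniformly from $[1,2]$. A witness $g$ for $t_1$ has $\sum_t|g_t|\le2S$. Let its nonzero entries be at $t_1<\dots<t_r$, where $r\le2S$. Put $t_{r+1}=T+1$ and $\Delta_j=t_{j+1}-t_j$.

We must have $|\psi_{t_j}(g)|\le S/\Delta_j$ for all $j$. Given the earlier lot sizes, $\psi_{t_j}(g)$ has density at most 1. A fixed $g$ is therefore a witness with probability at most $\prod_j(2S/\Delta_j)$.

There are at most $(4S)^r$ choices of the nonzero values. The gaps $\Delta_j$ sum to $T+1-t_1\ge T/2$. So the largest gap is at least $T/(2r)$ and is determined by the others. Summing over its position and over the other gaps gives
$$\Pr(t_1\text{ is cheap})\le\sum_{1\le r\le2S}\frac{2r^2}T\big(8S^2(1+\ln T)\big)^r\le T^{-1/2}$$
for large $T$. Fix lot sizes with at most $\sqrt T$ cheap times.

*Step 2: Jumps of an RLCP add up.* Take a $\rho$-feasible RLCP and let $h=\lfloor T/\ell\rfloor$. Restrict $\xi$ to equal $\sigma_j\in[-1,1]$ throughout block $j$, and zero on the remainder. Say that a staircase has *class $j$* if $\sigma_j$ is the last variable with a nonzero coefficient in its restricted linear form. Staircases of class $j$ do not affect controls before block $j$.

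Choose $\sigma_1^*,\dots,\sigma_h^*$ successively. With the earlier values fixed, the contribution of class $j$ to $\gamma$ is a step function of $\sigma_j$. By (14), its entries in block $j$ differ between values of $\sigma_j$ near $-1$ and near $1$. Hence, at some $\sigma_j^*\in(-1,1)$, its right limit minus its left limit is a vector $g^j\in\mathbb Z^T$ whose first nonzero entry lies in block $j$.

For arbitrary signs $s_j$, set $\sigma_j=\sigma_j^*+s_j\alpha^{h+1-j}$ and let $\alpha\downarrow0$. In a linear form of class $j$, the perturbation of $\sigma_j$ dominates all the earlier ones. For small $\alpha$, each staircase therefore equals the corresponding one-sided limit. Thus $\gamma$ equals a fixed vector plus $\frac12\sum_js_jg^j$. Feasibility for all signs implies
$$\sum_j|\psi_t(g^j)|\le2\rho\qquad\text{for every }t.\tag{15}$$

*Step 3: Counting.* Suppose $16\rho\ell\le S$. For large $T$, at least $T/(4\ell)$ blocks lie in the first half of the horizon. By (15), the average of $\sum_t|\psi_t(g^j)|$ over these blocks is at most $8\rho\ell$. So at least half of them contain a cheap time.

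This gives at least $T/(8\ell)>\sqrt T$ cheap times, a contradiction. Hence $16\rho(2\rho+1)>S$, which proves the theorem. ∎

## VII. Conclusion

The directions along which the disturbance is lifted determine the quality of a lifted integer policy. Coordinate directions can lose a factor proportional to the horizon, and further breakpoints do not help. With $\tilde O(nT)$ suitable directions, a lifted policy matches any given causal mixed-integer policy within a factor $\tilde O(n^3)$ in both constraints and worst-case cost. The dependence of the constraint factor on the horizon is optimal up to the power of the logarithm.

The best exponents remain open, as do guarantees for very small Wasserstein radii and efficient methods for finding the directions.

## References

[1] X. Ma, C. Ning, W. Du, and Y. Shi, "Data-driven distributionally robust mixed-integer control through lifted control policy," arXiv:2502.05469, 2025.

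[2] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski, "Adjustable robust solutions of uncertain linear programs," *Math. Program.*, vol. 99, 2004.

[3] A. Georghiou, W. Wiesemann, and D. Kuhn, "Generalized decision rule approximations for stochastic programming via liftings," *Math. Program.*, vol. 152, 2015.

[4] D. Bertsimas and A. Georghiou, "Binary decision rules for multistage adaptive mixed-integer optimization," *Math. Program.*, vol. 167, 2018.

[5] D. Bertsimas and A. Georghiou, "Design of near optimal decision rules in multistage adaptive mixed-integer optimization," *Oper. Res.*, vol. 63, 2015.

[6] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann, "K-adaptability in two-stage robust binary programming," *Oper. Res.*, vol. 63, 2015.

[7] K. Postek and D. den Hertog, "Multistage adjustable robust mixed-integer optimization via iterative splitting of the uncertainty set," *INFORMS J. Comput.*, vol. 28, 2016.

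[8] S. Thomä, M. Schiffer, and W. Wiesemann, "A note on piecewise affine decision rules for robust, stochastic, and data-driven optimization," arXiv:2409.10295, 2024.

[9] D. Bertsimas, D. A. Iancu, and P. A. Parrilo, "Optimality of affine policies in multistage robust optimization," *Math. Oper. Res.*, vol. 35, 2010.

[10] S. Thomä, G. Walther, and M. Schiffer, "Designing tractable piecewise affine policies for multi-stage adjustable robust optimization," arXiv:2207.00403, 2022.

[11] K. Murthy and D. Padmanabhan, "Optimality of affine policies in distributionally robust constrained linear control," arXiv:2612.05120, 2026.

[12] A. Gupta, V. Nagarajan, and V. V. Vazirani, "Thrifty algorithms for multistage robust optimization," arXiv:1302.5445, 2013.

[13] A. Linhares and C. Swamy, "Approximation algorithms for distributionally robust stochastic optimization with black-box distributions," arXiv:1904.07381, 2019.

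[14] S. Sager, H. G. Bock, and M. Diehl, "The integer approximation error in mixed-integer optimal control," *Math. Program.*, vol. 133, 2012.

[15] S. Azuma and T. Sugie, "Optimal dynamic quantizers for discrete-valued input control," *Automatica*, vol. 44, 2008.

[16] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge University Press, 2006.

[17] Y. Li, H. L. Nguyen, and D. P. Woodruff, "Turnstile streaming algorithms might as well be linear sketches," in *Proc. STOC*, 2014.

[18] K. Hosseini, S. Lovett, and G. Yaroslavtsev, "Optimality of linear sketching under modular updates," arXiv:1809.09063, 2018.

[19] W. Arveson, "Interpolation problems in nest algebras," *J. Funct. Anal.*, vol. 20, 1975.

[20] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[21] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Comput. Complexity*, vol. 4, 1994.

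[22] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, vol. 58, 1976.
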